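# Bilevel Knapsack Interdiction with Nearly Optimal Exponents

Claude

*Autonomous unpublished manuscript*

We study the bilevel knapsack problem with interdiction constraints, in which a leader deletes items under one budget and a follower then solves a 0–1 knapsack problem on the rest. Let $\Delta$ be the smaller and $M$ the larger of the maximum profit and the maximum follower's weight. We give an exact algorithm that needs $n^{O(\Delta\log 2\Delta)}M$ arithmetic operations on $n$ items, and at most $2^{O(M\log^2 2M)}n^4$, for arbitrary interdiction costs. It rests on the fact that the follower's deviations from the greedy packing can be confined to $O(\Delta\log 2\Delta)$ items. The same idea lowers the exponent of the known approximation scheme from $\tilde O(\varepsilon^{-4})$ to $O(\varepsilon^{-1}\log^2(2/\varepsilon))$. Under the Exponential Time Hypothesis, these exponents cannot be reduced to $\Delta^{1-\delta}$, $M^{1-\delta}$, and $(1/\varepsilon)^{1-\delta}$, respectively, for any $\delta>0$.

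*Keywords*: knapsack problem; bilevel programming; interdiction; fixed-parameter algorithm; approximation scheme

## 1. Introduction

Interdiction problems are two-round games in which a leader removes resources and a follower optimizes over what remains. A standard test case is the bilevel knapsack problem of DeNegre (2011), denoted DNeg. The leader pays to delete items, subject to a budget. The follower packs a most profitable set of the remaining items into a knapsack, and the leader wants this profit to be small.

Caprara, Carvalho, Lodi, and Woeginger (2016) solved DNeg exactly with an algorithm, CCLW, that generates leader's strategies from the continuous relaxation of the follower's problem and tests them one at a time. This paper determines, up to lower-order factors in the exponent, how much work an exact algorithm needs in terms of the size of the item data.

*The literature around DNeg.* The problem is $\Sigma_2^p$-complete, and it remains NP-complete in unary encoding (Caprara et al. 2014). Exact methods faster than CCLW in experiments are due to Fischetti et al. (2019), Della Croce and Scatamacchia (2020), and Weninger and Fukasawa (2023). To our knowledge, none of them has a proven worst-case bound that is subexponential in $n$, even for bounded profits and weights.

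Chen et al. (2022) gave a polynomial-time approximation scheme. Weninger (2026) bounds its running time by $n^{\tilde O(\varepsilon^{-4})}$ and gives a much faster $(2+\varepsilon)$-approximation.

For the single-level problem, the idea that a small *core* of items decides the optimum goes back to Balas and Zemel (1980). Proximity bounds (Eisenbrand and Weismantel 2020, Polak et al. 2021) give a core of $O(w_{\max}^2)$ items; see also Vaughn (2026). Chen et al. (2024), Jin (2024), and Bringmann (2024) sharpen proximity by additive combinatorics. In particular, Chen et al. and Jin exploit the fact that few weights can occur with high multiplicity in an optimal exchange. That idea is the starting point of our core construction.

*Results and organization of the paper.* Section 2 fixes the notation, and §3 reviews what existing approaches guarantee. Let $\Delta=\min\{p_{\max},w_{\max}\}$ and $M=\max\{p_{\max},w_{\max}\}$.

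- Section 4 contains the main result, Theorem 2. It solves DNeg exactly with $n^{O(\Delta\log 2\Delta)}M$ operations, and with $2^{O(M\log^2 2M)}n^4$ operations. Thus DNeg is pseudopolynomial once *either* the profits or the weights are bounded, and it is fixed-parameter tractable in $M$.
- Section 5 gives an approximation scheme with exponent $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ (Theorem 3).
- Section 6 shows that, under the Exponential Time Hypothesis (ETH), the three exponents are optimal up to subpolynomial factors, even for unit interdiction costs (Theorem 4).

Section 7 concludes. All results concern one leader's budget and one follower's capacity. They are worst-case bounds, and we report no experiments.

## 2. Definitions and Preliminaries

There are $n\ge2$ items $N=\{1,\dots,n\}$. Item $i$ has a profit $p_i$, a follower's weight $w_i$, and an interdiction cost $v_i$. The leader has budget $C_u$ and the follower has capacity $C_l$. All data are positive integers. We write $p(S)=\sum_{i\in S}p_i$, and similarly for other item data. Without loss of generality, $w_i\le C_l$ for all $i$ and $v(N)>C_u$.

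We describe a leader's strategy by the set $R$ of *remaining* items, and call $R$ *admissible* if $v(N\setminus R)\le C_u$. The problem is

$$\text{(DNeg)}\qquad OPT=\min_{R\text{ admissible}}F(R),\qquad F(R)=\max\{p(Y): Y\subseteq R,\ w(Y)\le C_l\}.$$

Our assumptions give $OPT\ge1$. The *efficiency* of item $i$ is $p_i/w_i$, and its *type* is the pair $(p_i,w_i)$. Let $\tau\le\min\{n,M^2\}$ be the number of types that occur, and let $U=\min\{v_{\max},M\}$. A set $A$ *dominates* a set $B$ if $p(A)\ge p(B)$ and $w(A)\le w(B)$.

**Definition 1.** Let the items be indexed by nonincreasing efficiency. The *critical item* of $R$ is the least $c$ with $w(R\cap\{1,\dots,c\})>C_l$. If there is none, we put $c=n+1$.

For $c\le n$ and $G=R\cap\{1,\dots,c-1\}$, the bound of Dantzig (1957) gives

$$C_l-w_c<w(G)\le C_l,\qquad p(G)\le F(R)\le p(G)+p_c. \tag{1}$$

We need two known facts about sums of integers. The first is the usual proximity argument (see Polak et al. 2021).

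**Lemma 1.** *Let $A$ and $B$ be finite multisets of integers from $[1,s]$ that have no nonempty submultisets of equal sum. Then $\min\{|A|,|B|\}<2s$. If moreover the sums of $A$ and $B$ differ by at most $2s$, then $|A|+|B|\le4s$.*

*Proof.* Start at $0$. Add an unused element of $A$ when the current value is at most $0$, and subtract an unused element of $B$ otherwise. When the required multiset is exhausted, add or subtract the remaining elements of the other one.

By hypothesis, no value is visited twice. Until a multiset is exhausted, all values lie in $(-s,s]$, which proves the first claim. Afterward the values move monotonically to the difference of the two sums. In the situation of the second claim they therefore all lie in $[-2s,2s]$. □

The second fact is due to Shepherdson (1947). We derive it from the following theorem of Scherk (1955): if $X,Y\subseteq\mathbb Z_a$ both contain $0$, and $x+y=0$ with $x\in X$, $y\in Y$ forces $x=y=0$, then $|X+Y|\ge|X|+|Y|-1$.

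**Lemma 2.** *If $B\subseteq\mathbb Z_a$ and $t|B|\ge a$ for a positive integer $t$, then $0$ is a sum of at least one and at most $t$ elements of $B$, with repetitions allowed.*

*Proof.* Suppose not. Let $X_j$ be the set of sums of at most $j$ elements of $B$, including the empty sum. For $1\le j<t$, Scherk's theorem applies to $X_j$ and $B\cup\{0\}$ and gives $|X_{j+1}|\ge|X_j|+|B|$. Hence $|X_t|\ge1+t|B|>a$, which is impossible. □

## 3. On the Exact Solution of DNeg

The continuous relaxation used by CCLW determines $F(R)$ only up to the profit of the critical item, as in (1). CCLW closes this gap by enumeration and cutting planes. Caprara et al. (2016, Theorem 7) bound the number of iterations when the follower can pack everything left by any maximal interdiction, but not in general. Della Croce and Scatamacchia (2020) obtain strong lower bounds by fixing the critical item and considering exchanges around it. We keep this viewpoint.

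A straightforward scheme with a worst-case bound is as follows. Index the items by nonincreasing efficiency, so that the items of each type are consecutive and have nonincreasing cost $v_i$. The follower does not distinguish between items of one type, so the leader may as well delete the cheapest ones. Hence there is an optimal set $R^*$ such that

$$R^*\text{ contains an initial segment of the items of each type.}\tag{2}$$

Trying all such sets takes up to $(n+1)^\tau$ evaluations of $F$. The exponent can be as large as $M^2$, and it is not bounded in terms of $\Delta$.

A better plan is to guess only the remaining items that the follower might exchange against the greedy packing. The classical core would still give an exponent of order $\Delta^2$. We need a smaller core, and it must stay valid when the leader changes the strategy outside it.

## 4. Core Enumeration: A New Exact Scheme

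In §4.1 we construct cores for items of similar size. In §4.2 we apply the construction on both sides of the critical item, and §4.3 states the algorithm.

### 4.1. A Core of Near-Linear Size

A *block with parameters $(D,h)$*, where $D$ and $h$ are positive integers, is a linearly ordered set $I$ of items with integer *sizes* $a_i\in[D,2D)$.

A *shift* of $S\subseteq I$ removes a nonempty set $A\subseteq S$ and adds a set $B\subseteq I\setminus S$. It is required that $a(B)=a(A)$ and that every item of $B$ precedes every item of $A$. A shift decreases $\sum_{i\in S}2^{\mathrm{rank}(i)}$, so every sequence of shifts is finite.

For $Q\subseteq I$, the *head* of $Q$ consists of its first $h+4D$ items (all of $Q$ if there are fewer). The other items form the *tail*. Let $Q(b,m)$ denote the $m$th tail item of size $b$, if it exists.

**Definition 2.** An item $i\in I$ is *covered* by $Q$ if there is an integer $m\ge1$ such that

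(a) $Q(a_i,2m)$ exists and precedes $i$; and

(b) for at least $12D/m$ sizes $b$, the item $Q(b,m)$ exists and precedes $Q(a_i,m+1)$.

The *closure* $\operatorname{cl}(Q)$ consists of $Q$ and all items covered by $Q$.

**Theorem 1.** *Let $Q\subseteq I$, and let $S\subseteq\operatorname{cl}(Q)$ satisfy $a(S)\le hD$. Then some sequence of shifts transforms $S$ into a subset of $Q$.*

*Proof.* Apply shifts that add only items of $Q$ until none is possible, and call the result $S$ again. We still have $S\subseteq\operatorname{cl}(Q)$ and $|S|\le h$.

Suppose that $i\in S\setminus Q$. Then $i$ is covered, with some integer $m$. Put $a=a_i$ and $t=\lceil m/2\rceil$.

The tail is nonempty, so the head has $h+4D$ items, and at least $4D$ of them lie outside $S$. Let $S'$ be the set of items of $S$ that come after the whole head. The unused head items and $S'$ have no nonempty subsets of equal total size, since these would give a shift. Lemma 1 with $s=2D$ yields $|S'|<4D$.

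Call a size *heavy* if more than $m/2$ items of $S'$ have that size. Fewer than $8D/m$ sizes are heavy. Let $B$ be the set of sizes that satisfy (b) and are not heavy. Then

$$|B|>4D/m\ge 2D/t>a/t .$$

For each $b\in B$, at least $m-\lfloor m/2\rfloor=t$ of the items $Q(b,1),\dots,Q(b,m)$ lie outside $S$. All of them precede $Q(a,m+1)$.

The sizes in $[D,2D)$ are distinct modulo $a$, because $a\ge D$. By Lemma 2, we can therefore choose between $1$ and $t$ of these unused items whose total size is a multiple $ja$ of $a$. From $ja<2Dt\le2at$ we get $1\le j\le2t-1\le m$.

Finally, $S$ contains $Q(a,1),\dots,Q(a,2m)$, since a missing one could be shifted in for $i$. So we may replace $Q(a,m+1),\dots,Q(a,m+j)$ by the chosen items. This is a further shift, a contradiction. □

Theorem 1 holds for every $Q$. We now show that a small $Q$ suffices to cover any given set.

**Definition 3.** The *core* of $R\subseteq I$ is obtained by scanning $R$ in order and keeping an item if and only if it is not covered by the items kept so far.

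**Lemma 3.** *The core $Q$ of $R$ has the following properties.*

(i) *$Q\subseteq R\subseteq\operatorname{cl}(Q)$.*

(ii) *For each size, $Q$ contains an initial segment of the items of $R$ of that size.*

(iii) *$|Q|\le h+30D+24D\ln(12D)$.*

*Proof.* Whether $i$ is covered depends only on the items of $Q$ that precede $i$. This gives (i). If $i$ is covered, then so is every later item of the same size, which gives (ii).

For $m\ge1$, let $B_m$ be the set of sizes with more than $2m$ tail items. If $B_m\neq\emptyset$, choose the $a\in B_m$ for which $Q(a,m+1)$ comes last. For every $b\in B_m$, the item $Q(b,m)$ precedes $Q(a,m+1)$. The item $Q(a,2m+1)$ satisfies (a) but was kept, so it violates (b). Hence $|B_m|<12D/m$, and in particular $B_m=\emptyset$ for $m\ge12D$.

There are $D$ possible sizes, so the tail has at most

$$2D+2\sum_{m\ge1}|B_m|\le2D+24D\bigl(1+\ln(12D)\bigr)$$

items. Adding the head proves (iii). □

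### 4.2. Cores Around the Critical Item

Index the items as in §3. If $w_{\max}\le p_{\max}$, use the weights as sizes and write $a=w$. Otherwise use the profits and write $a=p$. All sizes are then at most $\Delta$. In both cases the following *exchange rule* holds:

> If $a(A)=a(B)$ and every item of $B$ is at least as efficient as every item of $A$, then $B$ dominates $A$.

Fix $c\in\{1,\dots,n+1\}$ and consider the *sides* $N^-=\{1,\dots,c-1\}$ and $N^+=\{c,\dots,n\}$. Order $N^+$ by index. Order $N^-$ by listing the types in reverse, with the items of one type still in increasing index.

For each side and each power of two $D\le\Delta$, the items with sizes in $[D,2D)$ form a block, to which we give the parameters $(D,8\Delta)$. Cores and closures of subsets of $N$ are taken block by block. By Lemma 3, every core has at most

$$g=\bigl\lfloor16\Delta(1+\log_2\Delta)+120\Delta+96\Delta\ln(12\Delta)\bigr\rfloor=O(\Delta\log2\Delta)$$

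items. By the exchange rule, a shift in a block of $N^+$ produces a set that dominates the original. A shift in a block of $N^-$ produces a set that is dominated by the original.

The next proposition says that the core and the two totals of the greedy packing suffice to control the follower.

**Proposition 1.** *Let $R^*\subseteq N$ have critical item $c$ and core $Q$, and put $G^*=R^*\cap N^-$. Let $R\subseteq\operatorname{cl}(Q)$ and $G=R\cap N^-$. If $a(G)=a(G^*)$ and $G^*$ dominates $G$, then $F(R)\le F(R^*)$.*

*Proof.* If $c=n+1$, then $F(R)\le p(G)\le p(G^*)=F(R^*)$. So let $c\le n$ and suppose that $F(R)>F(R^*)$. We first find $Y\subseteq R$ with

$$w(Y)\le C_l,\qquad p(Y)>F(R^*),\qquad |a(Y)-a(G)|\le2\Delta. \tag{3}$$

If $a=w$, let $Y$ be an optimal packing for $R$. By (1), $w(G)=w(G^*)$ lies in $(C_l-\Delta,C_l]$. Either $Y\supseteq G$, or some item of $G\setminus Y$ cannot be added to $Y$. In both cases $w(Y)>C_l-\Delta$, and (3) holds.

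If $a=p$, let $Y$ be inclusion-minimal subject to the first two conditions of (3). By (1),

$$p(G)=p(G^*)\le F(R^*)<p(Y)\le F(R^*)+\Delta\le p(G)+2\Delta,$$

so (3) holds again.

Among all $Y\subseteq R$ that satisfy (3), choose one minimizing $|A|+|B|$, where $A=Y\setminus G\subseteq N^+$ and $B=G\setminus Y$. Suppose that nonempty subsets of $A$ and $B$ had the same total size. Replacing the former by the latter in $Y$ would preserve (3), by the exchange rule, and would decrease $|A|+|B|$. So no such subsets exist, and Lemma 1 gives $|A|+|B|\le4\Delta$.

The part of $A$ or $B$ in a block with parameters $(D,8\Delta)$ thus has total size at most $8\Delta D$. Applying Theorem 1 in each block gives sets $A'\subseteq Q\cap N^+$ and $B'\subseteq Q\cap N^-\subseteq G^*$ such that $A'$ dominates $A$ and $B$ dominates $B'$. The set $Y^*=(G^*\setminus B')\cup A'$ lies in $R^*$, and

$$p(Y^*)\ge p(G)-p(B)+p(A)=p(Y),\qquad w(Y^*)\le w(G)-w(B)+w(A)=w(Y).$$

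Hence $Y^*$ is a feasible packing for $R^*$ with profit above $F(R^*)$, a contradiction. □

### 4.3. The Algorithm

For fixed $c$, a *group* consists of the items of one type on one side. There are at most $\tau+1$ nonempty groups, since only the type of $c$ can be split. Call a set *canonical* if it has at most $g$ items and contains an initial segment of every group. A canonical set is determined by the lengths of these segments, so there are at most $(\tau+2)^g$ such sets.

**Algorithm 4.3.1** (Core enumeration)

1. For every $c\in\{1,\dots,n+1\}$ and every canonical set $Q$:
   - (a) Compute $\operatorname{cl}(Q)$ and put $P=\operatorname{cl}(Q)\cap N^+$.
   - (b) For each $\alpha\in\{0,\dots,n\Delta\}$, consider the sets $G\subseteq\operatorname{cl}(Q)\cap N^-$ with $a(G)=\alpha$ for which $G\cup P$ is admissible. If there are any, choose one of least profit when $a=w$, or of largest weight when $a=p$. Record $G\cup P$ as a candidate.
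2. Compute $F(R)$ for every candidate $R$, and return a minimizer with its optimal packing.

**Theorem 2.** *Algorithm 4.3.1 solves DNeg exactly with*

$$(2\tau)^{O(\Delta\log2\Delta)}\,n^4\,U$$

*arithmetic operations. This is at most $n^{O(\Delta\log2\Delta)}U$, and also at most $2^{O(M\log^22M)}n^4$.*

*Proof.* Every candidate is admissible. Let $R^*$ be an optimal set satisfying (2), with critical item $c$ and core $Q$. The items of a group have the same size and lie in one block, where they are ordered by index. So $Q$ is canonical, by (2) and Lemma 3.

Consider the iteration for $c$, $Q$, and $\alpha=a(G^*)$, where $G^*=R^*\cap N^-$. Since $R^*\subseteq\operatorname{cl}(Q)$, the set $G^*\cup P$ contains $R^*$ and is admissible. Thus $G^*$ is among the sets considered in step 1(b), and it dominates the chosen set $G$. Proposition 1 gives $F(G\cup P)\le OPT$.

For the running time, fix $c$ and $Q$. Step 1(a) takes $n\Delta^{O(1)}$ operations. Step 1(b) is a single dynamic program over the items of $\operatorname{cl}(Q)\cap N^-$. Let $b$ denote the one of $p,w$ that is not $a$.

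- If $U=v_{\max}$, store the smallest profit or largest weight, as required, for every pair $(a(G),v(G))$.
- Otherwise, store the largest $v(G)$ for every pair $(a(G),b(G))$.

Either table has $O(n^2\Delta U)$ entries, is filled with $O(n^3\Delta U)$ operations, and yields the required sets for all $\alpha$.

Each of the $O(n\Delta)$ candidates is evaluated with $O(n^2\Delta)$ operations by the standard knapsack recursion over total size. Multiplying by the at most $(n+1)(\tau+2)^g$ pairs $(c,Q)$ gives the first bound. The other two follow from $\tau\le n$, $\tau\le M^2$, and $\Delta,U\le M$. □

**Corollary 1.** *DNeg is solvable in polynomial time if $M=O(\log n/(\log\log n)^2)$. It is also solvable in polynomial time if $\Delta$ is bounded by a constant and $U$ is bounded by a polynomial in $n$.*

The factor $U$ cannot be dropped unless P = NP. Indeed, for $w_i=1$ and $C_l=n$ we have $\Delta=1$, while the leader faces an arbitrary 0–1 knapsack problem.

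## 5. A Faster Approximation Scheme

Cores are also useful for arbitrary data, once the profits are rounded. Like Chen et al. (2022), we separate large from small items and guess breakpoints in the efficiency order of the small ones. The savings come from guessing only a core of the large items and from treating the small items by dynamic programming.

Fix $\varepsilon\in(0,1]$ and an optimal set $R^*$. Let $q$ be the least power of two with $q\ge12/\varepsilon$. We guess the power of two $K$ with $OPT<K\le2\,OPT$. Items with $p_i\ge K$ do not belong to $R^*$, and we interdict them. Any other item is *large* if $p_i\ge K/q$, and *small* otherwise.

### 5.1. Large Items

For each $\rho\in\{K/q,2K/q,\dots,K/2\}$, form a block from the items with $p_i\in[\rho,2\rho)$. Give them the sizes $a_i=\lfloor qp_i/\rho\rfloor\in[q,2q)$, order them by nonincreasing $a_i/w_i$, and use the parameters $(q,3q)$.

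Let $Q$ be the union of the cores of $R^*$ in these $\log_2q$ blocks. By Lemma 3, $|Q|=O(q\log^2q)$, and $\operatorname{cl}(Q)$ contains all large items of $R^*$.

**Lemma 4.** *For every $S\subseteq\operatorname{cl}(Q)$ with $p(S)\le3K$, there is a set $S^*\subseteq Q$ with $w(S^*)\le w(S)$ and $p(S^*)\ge p(S)-3K/q$.*

*Proof.* The part of $S$ in block $\rho$ has total size at most $3Kq/\rho\le3q^2$, so Theorem 1 applies to it. Shifts preserve the total size in the block and do not increase the weight. Since $(1-1/q)p_i\le\rho a_i/q\le p_i$, the resulting set has profit at least $(1-1/q)p(S)$. □

### 5.2. Small Items

Renumber the small items as $1,\dots,s$ by nonincreasing efficiency, and write $[t]=\{1,\dots,t\}$. Put $\eta=K/(qn)$ and $\pi_i=\lfloor p_i/\eta\rfloor<n$.

For $j=1,\dots,3q$, let $t_j$ be the largest $t\in\{0,\dots,s\}$ with $\pi(R^*\cap[t])\le jn$. Let $X$ be an optimal solution of

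$$\max\{v(X): X\subseteq[s],\ \ \pi(X\cap[t_j])\le jn\ \text{ for } j=1,\dots,3q\}. \tag{4}$$

Given the $t_j$, we can solve (4) in polynomial time. Scan the items, store the best value of $v$ for each of the at most $n^2$ totals of $\pi$, and discard at position $t_j$ the totals above $jn$. Since $R^*\cap[s]$ is feasible in (4), we have $v(X)\ge v(R^*\cap[s])$.

**Lemma 5.** *For every $S\subseteq X$ with $p(S)\le3K$, there is a set $S^*\subseteq R^*\cap[s]$ with $w(S^*)\le w(S)$ and $p(S^*)\ge p(S)-3K/q$.*

*Proof.* Put $\theta=2K/q=2\eta n$. We first show that

$$p(S\cap[t])\le p(R^*\cap[t])+\theta\qquad\text{for }0\le t\le s. \tag{5}$$

If $\pi(R^*\cap[t])>3qn$, then $p(R^*\cap[t])>3K$ and (5) is immediate. Otherwise take the least $j\ge1$ with $\pi(R^*\cap[t])\le jn$. Then $t\le t_j$, so $\pi(S\cap[t])\le jn\le\pi(R^*\cap[t])+n$. Rounding loses at most $\eta n$ in total, and (5) follows.

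If $p(S)\le\theta$, take $S^*=\emptyset$. Otherwise let $S^*$ be the longest initial segment of $R^*\cap[s]$ with $p(S^*)\le p(S)-\theta$. Either $S^*=R^*\cap[s]$, in which case (5) with $t=s$ applies, or one more small item would exceed the limit. In both cases $p(S^*)\ge p(S)-\theta-K/q$.

Whenever $S^*\setminus[t]$ is nonempty, we have $S^*\cap[t]=R^*\cap[t]$. Hence (5) gives $p(S^*\setminus[t])\le p(S\setminus[t])$ for all $t$. Put $r_0=0$ and $r_t=w_t/p_t$, a nondecreasing sequence. Then

$$w(S^*)=\sum_{t=0}^{s-1}(r_{t+1}-r_t)\,p(S^*\setminus[t])\le\sum_{t=0}^{s-1}(r_{t+1}-r_t)\,p(S\setminus[t])=w(S).\qquad\square$$

### 5.3. The Scheme

**Theorem 3.** *For every $\varepsilon\in(0,1]$, an admissible set $R$ with $F(R)\le(1+\varepsilon)OPT$ can be computed in time $n^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* Enumerate $K$, $Q$, and $t_1,\dots,t_{3q}$. There are $n^{O(q\log^2q)}\log(np_{\max})$ choices. For each of them, solve (4) and keep $R=\operatorname{cl}(Q)\cup X$ as a candidate if it is admissible.

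For the correct choice, $v(R)\ge v(R^*)$, so $R$ is admissible. Suppose that $F(R)>(1+\varepsilon)OPT$, and take an inclusion-minimal feasible packing $Y\subseteq R$ with $p(Y)>(1+\varepsilon)OPT$. All profits in $R$ are below $K$, so $p(Y)\le3K$. Applying Lemmas 4 and 5 to the large and small parts of $Y$ gives $Y^*\subseteq R^*$ with $w(Y^*)\le C_l$ and

$$p(Y^*)\ge p(Y)-6K/q>(1+\varepsilon)OPT-12\,OPT/q\ge OPT.$$

This contradicts $F(R^*)=OPT$.

Finally, estimate $F$ within a factor $1+\varepsilon$ on every candidate, using the fully polynomial knapsack scheme of Ibarra and Kim (1975), and return the candidate with the least estimate. Its value is at most $(1+\varepsilon)^2OPT$. Running the procedure with $\varepsilon/3$ proves the theorem. □

## 6. Lower Bounds

ETH states that, for some $\gamma>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\gamma m})$. We reduce from *bipartite 2-CSP*. An instance has left and right variables over $\{0,\dots,d-1\}$, with $d\ge2$, and $k$ constraints. Constraint $j$ names one left and one right variable, and a nonempty set $E_j$ of allowed pairs. We use four known results.

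- **(F1)** Under ETH, instances with $d=7$ cannot be solved in time $2^{o(k)}$. This follows from the sparsification lemma (Impagliazzo et al. 2001), by using the variables and the clauses of a 3-SAT formula as the two sides.
- **(F2)** Under ETH, there is no algorithm with time $f(k)\,d^{o(k/\log k)}$ for any computable $f$ (Marx 2010; Karthik et al. 2023, Theorem 1.4).
- **(F3)** One can compute in polynomial time nonnegative integers $b_1,\dots,b_k\le k^{1+o(1)}$ such that $b_i+b_{i'}=2b_j$ only if $i=i'=j$ (Behrend 1946).
- **(F4)** Let $r\ge1$ and let $\sigma$ be a permutation of $\{0,\dots,2^r-1\}$. One can compute in time $2^{O(r)}$ permutations $x_0=\mathrm{id},x_1,\dots,x_{2r}=\sigma$ of this set such that every difference $x_{\ell+1}(s)-x_\ell(s)$ lies in $\{0,\pm1,\pm2,\pm4,\dots,\pm2^{r-1}\}$. This is routing in the network of Beneš (1964); see also Waksman (1968).

Behrend-type sets were used for subset-sum lower bounds by Abboud et al. (2022), and Beneš networks for ETH lower bounds by Curticapean et al. (2025). Encoding the sets that the leader must hit as exact sums follows Caprara et al. (2014) and Chen et al. (2022).

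### 6.1. A System of Equations with Short Codes

A *list system* has unknowns $\xi$, each with a finite nonempty list $Z_\xi\subset\mathbb Z$. Its equations have the form $z_\xi+z_{\xi'}+z_{\xi''}=0$, with three distinct unknowns. A solution picks $z_\xi\in Z_\xi$ for every $\xi$ and satisfies all equations.

**Lemma 6.** *From a bipartite 2-CSP instance, one can construct in time $(kd)^{O(1)}$ a list system, codes $\varphi(\xi)\in\{1,\dots,H\}$ with $H=k^{1+o(1)}$, and a set $\Theta\subseteq\{1,\dots,3H\}$ with the following properties.*

(i) *The system has a solution if and only if the instance is satisfiable.*

(ii) *Three unknowns, not necessarily distinct, form an equation if and only if the sum of their codes lies in $\Theta$.*

(iii) *All list entries have absolute value below $d^2$. Every unknown occurs in an equation, and every single equation can be satisfied from the lists.*

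*Proof.* Take $b_1,\dots,b_k$ from (F3), and let $J=2^r\ge2$ be the least power of two with $J/2>\max_jb_j$. Constraint $j$ has the *left slot* $b_j$ and the *right slot* $J/2+b_j$. These stand for the occurrences of its two variables.

Let $\sigma$ permute the slots of each variable in a single cycle and fix all other numbers in $\{0,\dots,J-1\}$. Take $x_0,\dots,x_{2r}$ from (F4). There are three kinds of unknowns, each with a *position* and a *color*.

- For each slot $s$ and each layer $0\le\ell<2r$, there is a wire unknown $(s,\ell)$. Its list is $(-1)^\ell\{0,1,\dots,d-1\}$ for a left slot, and $d$ times this set for a right slot. Its position is $(-1)^\ell x_\ell(s)$. Its color records $\ell$, the step $x_{\ell+1}(s)-x_\ell(s)$, and whether $s$ is left or right.
- For each constraint $j$, there is a check unknown with list $\{-\alpha-d\beta:(\alpha,\beta)\in E_j\}$ and position $-2b_j$. All check unknowns share one new color.
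- There is one zero unknown, with list $\{0\}$, position $0$, and a color of its own.

The *successor* of $(s,\ell)$ is $(s,\ell+1)$ if $\ell<2r-1$, and $(\sigma(s),0)$ if $\ell=2r-1$. In both cases its position is $(-1)^{\ell+1}x_{\ell+1}(s)$.

For each wire unknown, there is a *wire equation* on that unknown, its successor, and the zero unknown. For each $j$, there is a *check equation* on $(b_j,0)$, $(J/2+b_j,0)$, and the $j$th check unknown.

The wire equations force $z_{(s,0)}=z_{(\sigma(s),0)}$, so all slots of a variable carry the same value. Conversely, any such choice extends along the wires. The number $\alpha+d\beta$ determines $(\alpha,\beta)$, so the check equations express exactly the constraints. This proves (i), and (iii) is clear.

The *pattern* of three unknowns is the multiset of their colors together with the sum of their positions. We claim that a triple with the pattern of an equation is itself an equation.

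For a wire equation, the color of its first unknown $\xi$ determines the sum of the positions, namely $(-1)^{\ell+1}$ times the step. So in any triple with this pattern, the unknown $\xi'$ with the color of $\xi$ is accompanied by an unknown that has the layer and position of the successor of $\xi'$. Positions within a layer are distinct, so this unknown is the successor.

For a check equation, the pattern forces $b_i+(J/2+b_{i'})-2b_j=J/2$. Then (F3) gives $i=i'=j$, and the claim follows.

Number the colors $1,\dots,\kappa$, where $\kappa=O(r^2)$. To an unknown with color $\chi$ and position $y$, assign the code

$$\varphi=10J\bigl(\chi+4\kappa^2\chi^2+16\kappa^4\chi^3\bigr)+y .$$

Since $|y|<J$, the sum of three codes determines the sum of the positions and the sum of the three brackets. The latter, read in base $4\kappa^2$, determines the first three power sums of the colors, and hence their multiset.

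Thus the sum of three codes determines the pattern. Taking $\Theta$ to be the set of code sums of the equations proves (ii). The codes are positive and at most $J\kappa^{O(1)}=k^{1+o(1)}$. □

### 6.2. The Interdiction Instances

Let $m_\xi$ be the number of equations that contain $\xi$, and put $C_u=\sum_\xi m_\xi\max Z_\xi$. Each equation contributes a nonnegative amount to this sum, by (iii), and each wire equation contributes a positive amount. So $C_u>0$.

All interdiction costs equal $1$. Each item has a *label* $a$, and the items are as follows.

- For an unknown $\xi$ with list $z^1<z^2<\cdots$, there are $C_u+1$ copies of the *value item* $(\xi,z^1)$. For $i\ge2$, there are $m_\xi(z^i-z^{i-1})$ copies of $(\xi,z^i)$. Their label is $10H+\varphi(\xi)$.
- For each $\theta\in\Theta$, there are $C_u+1$ copies of a *filler* with label $50H-\theta$.

With $T=80H$ and $\Lambda=10d^2$, we define two instances, each with $(kd)^{O(1)}$ items.

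| Instance | Value item $(\xi,z)$ | Filler | $C_l$ | The follower *wins* if |
|---|---|---|---|---|
| $I_p$ | $p=a,\ w=\Lambda a-z$ | $p=a,\ w=\Lambda a+1$ | $\Lambda T$ | $F(R)\ge T$ |
| $I_w$ | $w=a,\ p=\Lambda a+z$ | $w=a,\ p=\Lambda a$ | $T$ | $F(R)>\Lambda T$ |

**Proposition 2.** *In either instance, there is an admissible set on which the follower does not win if and only if the list system has a solution.*

*Proof.* Value items have labels in $(10H,11H]$, and fillers have labels in $[47H,50H)$. Consider a set with total label exactly $T$.

It contains a filler, because seven value items give less than $T$ and eight give more. It cannot contain two fillers. Its value items therefore have total label $30H+\theta\in(30H,33H]$, where $\theta$ belongs to the filler. So there are exactly three value items, and their codes sum to $\theta$. By Lemma 6(ii), their unknowns form an equation. Conversely, value items for the three unknowns of any equation, together with the appropriate filler, have total label $T$.

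In $I_p$, a minimal set with profit above $T$ has at most eight items. Its weight is at least $\Lambda(T+1)-8d^2>C_l$, so no feasible packing has profit above $T$. A set with profit exactly $T$ is feasible if and only if its three values have positive sum.

In $I_w$, a feasible packing has at most seven items. If its weight is below $T$, its profit is at most $\Lambda(T-1)+7d^2<\Lambda T$. If its weight is $T$, its profit is $\Lambda T$ plus the sum of its three values.

Now let $R$ be admissible. It contains a copy of every filler and of every item $(\xi,z^1)$. Let $\zeta_\xi$ be the largest $z$ such that $R$ contains a copy of $(\xi,z)$. For an equation $e$, put $\zeta(e)=\sum_{\xi\in e}\zeta_\xi$. We have shown that the follower wins if and only if $\zeta(e)>0$ for some $e$. Moreover,

$$C_u\ge v(N\setminus R)\ge\sum_\xi m_\xi(\max Z_\xi-\zeta_\xi)=C_u-\sum_e\zeta(e).$$

If the follower does not win, all $\zeta(e)$ are nonpositive and their sum is nonnegative. Hence $\zeta$ is a solution.

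Conversely, given a solution $\zeta$, interdict all copies of the items $(\xi,z)$ with $z>\zeta_\xi$. This costs exactly $C_u$, and the follower does not win. □

**Theorem 4.** *Assume ETH. Let $0<\delta<1$, and let $f$ be any computable function. Even when all $v_i$ equal $1$, DNeg has*

(i) *no exact algorithm with time $2^{O(M^{1-\delta})}n^{O(1)}$;*

(ii) *no exact algorithm with time $f(w_{\max})(nM)^{O(w_{\max}^{1-\delta})}$, and none with time $f(p_{\max})(nM)^{O(p_{\max}^{1-\delta})}$;*

(iii) *no approximation scheme with time $f(1/\varepsilon)(nM)^{O((1/\varepsilon)^{1-\delta})}$.*

*Proof.* For $d=7$, both instances have $M\le k^{1+o(1)}$ and $n=k^{O(1)}$. An algorithm as in (i) would decide the 2-CSP instance in time $2^{o(k)}$, contrary to (F1).

For general $d$, we have $nM=(kd)^{O(1)}$. Also $w_{\max}\le k^{1+o(1)}$ in $I_w$, and $p_{\max}\le k^{1+o(1)}$ in $I_p$. Since $k^{(1+o(1))(1-\delta)}=o(k/\log k)$, an algorithm as in (ii) would contradict (F2).

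For (iii), apply the scheme to $I_p$ with $\varepsilon=1/T$, and evaluate $F$ on its output in time $(kd)^{O(1)}$. If the 2-CSP instance is satisfiable, this value is at most $(1+1/T)(T-1)<T$. Otherwise it is at least $T$. As $T=k^{1+o(1)}$, this again contradicts (F2). □

## 7. Conclusions

The follower's optimum is controlled by the critical item, the profit and weight of the greedy packing, and a core of $O(\Delta\log2\Delta)$ items. Enumerating cores gives an exact algorithm for DNeg that is fixed-parameter tractable in $M$ and pseudopolynomial for fixed $\Delta$. It also gives an approximation scheme whose exponent is nearly linear in $1/\varepsilon$. Under ETH, none of these exponents can be improved by a polynomial factor.

The subpolynomial gaps between Theorems 2 and 3 and Theorem 4 remain open. The constants in our core bound are large, and we make no claim of an advantage over current solvers on benchmark instances. It would be interesting to use Proposition 1 as a dominance rule inside such solvers.
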